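# Community Detection in Sparse High-Dimensional Graph Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a Degree-Corrected Stochastic Block Model can be detected from the extreme eigenvalues of the adjacency matrix, standardized entrywise with estimated edge probabilities. For dense networks with one community, Malinas, Song and Hero proved that each estimated probability concentrates, and conjectured a Tracy–Widom law for these eigenvalues. We determine the joint limit law of the extreme eigenvalues for any fixed number of communities and every average degree $n^{\tau}\le d\le n^{1-\tau}$. Around an edge computed from the data, the two ends of the spectrum converge to independent Airy point processes. We then (1) obtain a test with asymptotically exact level, (2) show that the conjectured centering at $2$ is valid for $d\gg n^{2/3}$, while below this threshold it can drive the false alarm rate to zero or to one, and (3) show that no deterministic centering works for heterogeneous degrees when $d\ll n^{1/3}$.

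## I. Introduction

A first question about a network is whether its nodes form communities, and how many. The Stochastic Block Model (SBM) [2] turns this into a testing problem. Because the SBM gives all nodes of a community the same expected degree, a test calibrated on it can mistake degree variation for community structure. The Degree-Corrected SBM (DCSBM) [3] adds a parameter for each node, so a test must estimate about $n$ nuisance parameters from a single graph.

Malinas, Song and Hero [1] center and rescale each entry of the adjacency matrix using the observed degrees. Their main theorem [1, Theorem IV.7] assumes one community and edge probabilities bounded away from $0$ and $1$. It states that each estimated probability has error of order $n^{-1/2}$. They conjecture that the extreme eigenvalues of the resulting matrix behave like those of a Wigner ensemble. These eigenvalues fluctuate at scale $n^{-2/3}$, so the entrywise bound does not decide the question. In a sparse network of average degree $d$, the relative estimation error is even larger, of order $d^{-1/2}$.

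This paper passes from entrywise control to the limit law of the extreme eigenvalues in sparse networks. Our contributions are as follows.

1. We construct a data-driven spectral edge and prove that the two ends of the spectrum have independent Airy limits around it, for any fixed number of communities and $n^\tau\le d\le n^{1-\tau}$.
2. For one community, we find the bias and the Gaussian fluctuation of this edge. They identify the thresholds $d\asymp n^{2/3}$ and $d\asymp n^{1/3}$.
3. We obtain a test with asymptotically exact level, and give a condition under which its power tends to one.

Section II defines the model and Section III reviews related work. Section IV states the spectral results, and Section V applies them to testing. Section VI concludes. The longer proofs are in Section VII.

## II. Preliminaries

**Definition II.1 (Sparse DCSBM).** Fix $k\in\mathbb N$ and $\epsilon,\tau\in(0,1/2]$. Let $\varphi:[n]\to[k]$, let $W=(w_{\mu\nu})$ be symmetric with positive entries, and let $\boldsymbol\theta\in(0,1]^n$ sum to one on each community $\varphi^{-1}(\mu)$. Put
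$$p_{ij}=\theta_i\theta_jw_{\varphi(i)\varphi(j)},\qquad P=(p_{ij}),\qquad d_i=\sum_jp_{ij},\qquad d=\frac1n\sum_id_i .$$
The adjacency matrix $A$ is symmetric, with independent entries $A_{ij}\sim\mathrm{Bern}(p_{ij})$ for $i\le j$. We assume
$$|\varphi^{-1}(\mu)|\ge\epsilon n,\qquad \epsilon\le np_{ij}/d\le\epsilon^{-1},\qquad n^\tau\le d\le n^{1-\tau}.\tag{1}$$

Loops are allowed, as in [1]. The parameters $\varphi,\boldsymbol\theta,W$ may depend on $n$. For a given $k_0$ we test
$$H_0:k=k_0,\qquad H_1:k>k_0 .$$
The problem of [1] is the case $k_0=1$.

## III. Related Work

*a) Extreme eigenvalue tests.* Bickel and Sarkar [4] and Lei [5] introduced Tracy–Widom tests for dense block models without degree correction. The plug-in error in such tests is studied further in [6]. The degree-corrected statistic for $k_0=1$ is due to [1]. Zhang and Amini [7] and Jin et al. [8] point to degree correction and sparsity as obstacles to the spectral approach. They use chi-square statistics and cycle counts instead; see also [9].

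*b) Edges of sparse random matrices.* Lee and Schnelli [10] found a deterministic shift of the edge, and [11] treats sparse block models with known parameters. Random shifts were identified in [12], [13]. The closest spectral result is that of Huang and Yau [14], who prove edge universality around a random edge for Erdős–Rényi graphs of polynomial degree. These works require independent entries, which estimation of the degree parameters destroys. For degree-normalized matrices of the Chung–Lu model, a global semicircle law is proved in [15]. We know of no earlier Tracy–Widom theorem for the statistic of [1] in a sparse model.

*c) Methods.* We take the idea of a self-consistent polynomial with random coefficients from [12]–[14], and recursive moment estimates from [10]. Our polynomial is built from Aomoto's equations for Green functions on trees [16]. Microscopic loop equations were used for regular graphs in [17]. Bourgade and Huang [18] proved that they characterize the Airy process, and their theorem is our main external input. Moment bounds and tightness were derived from loop equations in [19], [20]. Our task is to establish the loop equations for a matrix with estimated parameters.

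## IV. Community Detection for the Sparse DCSBM Using Random Matrix Theory

### A. Estimating the Transformed Matrix

Let $B_{ij}=(A_{ij}-p_{ij})/\sqrt{p_{ij}(1-p_{ij})}$, so that $H=n^{-1/2}B$ is a Wigner ensemble. Define
$$D_i=\sum_jA_{ij},\qquad O_{\mu\nu}=\sum_{\varphi(i)=\mu,\ \varphi(j)=\nu}A_{ij},\qquad O_\mu=\sum_\nu O_{\mu\nu}.$$
For $\varphi(i)=\mu$ and $\varphi(j)=\nu$, put
$$\hat p_{ij}=\frac{D_iD_jO_{\mu\nu}}{O_\mu O_\nu},\qquad \hat B_{ij}=\frac{A_{ij}-\hat p_{ij}}{\sqrt{\hat p_{ij}(1-\hat p_{ij})}},\qquad M=n^{-1/2}\hat B .$$
Undefined entries are set to zero, and $\hat P=(\hat p_{ij})$. For $k=1$, $\hat B$ is the matrix of [1]. We first record that the entrywise bound needs no density assumption.

**Proposition IV.1.** Let $d_*=\min\{d_i,d_j,w_{\varphi(i)\varphi(j)}\}$. Without assuming (1), for $0<u\le1/4$,
$$\mathbb P\big(|\hat p_{ij}/p_{ij}-1|\le10u\big)\ge1-10e^{-d_*u^2/6}.$$

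*Proof.* Each of the five factors in $\hat p_{ij}$ is a sum of independent $[0,2]$-valued variables, with total mean at least $d_*$. Replacing the factors by their means gives $p_{ij}$. By Chernoff's bound, each has relative error above $u$ with probability at most $2e^{-d_*u^2/6}$. Finally, $(1+u)^3/(1-u)^2\le1+10u$ and $(1-u)^3/(1+u)^2\ge1-5u$. ∎

### B. Estimating the Spectral Edge

Let $S_{ij}=M_{ij}^2$, and let $\phi(u)=(\sqrt{1+4u}-1)/2=u-u^2+\cdots$. Write $\langle h\rangle=n^{-1}\sum_ih_i$. If $M$ were supported on a tree, the diagonal $g$ of its resolvent would satisfy $1+zg_i+\sum_j\phi(S_{ij}g_ig_j)=0$ for large $|z|$ [16]. The next definition solves this system approximately for a prescribed value of $\langle g\rangle$.

**Definition IV.2 (Estimated edge).** Fix an integer $K\ge2/\tau$, and let $\phi_K$ be the Taylor polynomial of $\phi$ of degree $K$. For $h\in\mathbb C^n$ and $u\in\mathbb C$, put
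$$N(h)_i=\sum_j\phi_K(S_{ij}h_ih_j)-h_i\langle h\rangle,\qquad \Phi_u(h)=u\mathbf 1+uN(h)-\langle N(h)\rangle h .$$
With $\Phi_u^K$ denoting the $K$-fold iterate, define
$$R(u)=\big\langle N(\Phi_u^K(u\mathbf 1))\big\rangle,\qquad \hat L=\min_{1/2\le u\le2}\frac{1+u^2+R(u)}{u}.$$

The polynomial $R$ is even, and $\hat L$ depends only on $M$.

### C. Distribution of the Extreme Eigenvalues

The Airy$_1$ point process $\mathsf a_1>\mathsf a_2>\cdots$ is the edge limit of the Gaussian Orthogonal Ensemble. Its top point has the Tracy–Widom distribution function $F_1$. We use the following criterion.

**Theorem IV.3 ([18, special case of Theorem 1.12]).** Let $\mathfrak s_n(\zeta)=b_n+\sum_{l=1}^n(y_{n,l}-\zeta)^{-1}$, where $b_n$ and $y_{n,l}$ are real random variables and $b_n$ has all moments. Suppose that for every $r\ge1$, uniformly for $\zeta_1,\dots,\zeta_r$ in compact subsets of $\mathbb C\setminus\mathbb R$,
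$$\mathbb E\Big[\big(\mathfrak s_n'(\zeta_1)+\mathfrak s_n(\zeta_1)^2-\zeta_1\big)\prod_{j\ge2}\mathfrak s_n(\zeta_j)+2\sum_{j\ge2}\partial_{\zeta_j}\frac{\mathfrak s_n(\zeta_1)-\mathfrak s_n(\zeta_j)}{\zeta_1-\zeta_j}\prod_{l\ne1,j}\mathfrak s_n(\zeta_l)\Big]\to0.\tag{2}$$
Then $\sum_l\delta_{y_{n,l}}$ converges in distribution, in the vague topology, to the Airy$_1$ point process.

Our main result is the following. Eigenvalues are in decreasing order.

**Theorem IV.4.** Let $A$ be as in Definition II.1. For every fixed $r$,
$$\Big(n^{2/3}\big(\lambda_l(M)-\hat L\big),\ n^{2/3}\big(-\lambda_{n+1-l}(M)-\hat L\big)\Big)_{l\le r}\ \Longrightarrow\ (\mathsf a_l,\mathsf a_l')_{l\le r},$$
where $\mathsf a$ and $\mathsf a'$ are independent Airy$_1$ point processes.

*Proof.* See Section VII-B. ∎

For $k=1$, the position of the edge depends on the ratio of the arithmetic and harmonic means of the expected degrees,
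$$\gamma=\frac1n\sum_i\frac d{d_i}\ge1 .$$

**Theorem IV.5.** Let $A$ be as in Definition II.1 with $k=1$, and suppose $\gamma\to\gamma_0$. Then

1. $d(\hat L-2)\to\gamma_0(\gamma_0-2)$ in probability;
2. $\sqrt{nd}\,(\hat L-\mathbb E\hat L)\Rightarrow\mathcal N\big(0,2(\gamma_0-1)^2\big)$.

*Proof.* See Section VII-C. ∎

If $d\ll n^{1/3}$, the two theorems show that $\sqrt{nd}\,(\lambda_1(M)-\mathbb E\hat L)$ has the same Gaussian limit. When $\gamma_0>1$, a Tracy–Widom limit then requires a random centering.

## V. Test Statistic

Compute $M$ and $\hat L$ from an estimated assignment $\hat\varphi:[n]\to[k_0]$, and put
$$\hat T=n^{2/3}\big(\|M\|-\min\{\hat L,3\}\big).$$
The statistic of [1] is $T=n^{2/3}(\|M\|-2)$ with $k_0=1$.

### A. False Alarm Rate

Both corollaries follow directly from Theorems IV.4 and IV.5, together with $\hat L\to2$ (Lemma VII.1).

**Corollary V.1.** Assume $H_0$, and suppose that $\hat\varphi=\varphi$ up to relabeling with probability tending to one. Then $\mathbb P(\hat T\le x)\to F_1(x)^2$. Rejecting when $\hat T>F_1^{-1}(\sqrt{1-\alpha})$ has false alarm rate tending to $\alpha$.

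The condition on $\hat\varphi$ is vacuous for $k_0=1$. See [21] for recovery of the communities when $k_0>1$.

**Corollary V.2.** Let $k=1$, $\gamma\to\gamma_0$ and $n^{2/3}/d\to t\in[0,\infty]$, with $\gamma_0\ne2$ if $t=\infty$. Then
$$\mathbb P(T\le x)\to F_1\big(x-t\gamma_0(\gamma_0-2)\big)^2 .$$

In particular, the conclusions of Conjectures 1 and 2 of [1] hold for $n^{2/3}\ll d\le n^{1-\tau}$. For $d\ll n^{2/3}$, the false alarm rate of the test in [1] tends to zero if $\gamma_0<2$, and to one if $\gamma_0>2$.

### B. Power

**Proposition V.3.** Assume (1), and suppose the $(k_0+1)$-th largest singular value of $P$ is $\gg\sqrt d$. If every class of $\hat\varphi$ has at least $\epsilon n$ nodes, then $\hat T\to\infty$ in probability.

*Proof.* With probability tending to one, $\|A-P\|\le C\sqrt d$ and all $D_i\asymp d$ (Lemma VII.1). Then $O_{\mu\nu}\asymp nd$ and $\hat p_{ij}\asymp d/n$ for all such assignments simultaneously. The multiplier bound in the proof of Lemma VII.1(b) gives $\|A-\hat P\|\le C\sqrt d\,\|M\|$. Since $\hat P$ has rank at most $k_0$, we also have $\|A-\hat P\|\gg\sqrt d$. ∎

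## VI. Conclusion

The transformation of [1] yields a Tracy–Widom test for sparse degree-corrected models with any fixed number of communities, once the spectral edge is also estimated. Our spectral results do not cover the dense case $d\asymp n$, in which the conjectures of [1] were originally stated. They also exclude subpolynomial degrees and unbounded ratios of expected degrees.

## VII. Appendix

### A. Notation and Conventions

Put $q=\sqrt d$, $\rho=d/n$, $\mathring A=A-P$, $\mathring S=S-\mathbf 1\mathbf 1^T/n$, and
$$s_i=\sqrt{d_i/d},\qquad x_i=D_i/d_i-1,\qquad \xi_i=\sqrt{d_i}\,x_i,$$
$$\sigma_{ij}=\big(n\hat p_{ij}(1-\hat p_{ij})\big)^{-1/2},\qquad V_{ij}=(p_{ij}-\hat p_{ij})\sigma_{ij},\qquad \pi_{ij}=np_{ij}\sigma_{ij}/q .$$
Thus $M_{ij}=\sigma_{ij}\mathring A_{ij}+V_{ij}$. Let $G=(M-z)^{-1}$, $g_l=G_{ll}$ and $m=\langle g\rangle$. Products of vectors are entrywise, $\circ$ is the entrywise product of matrices, and $\|f\|_*=\langle|f|^2\rangle^{1/2}$.

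An event holds *w.o.p.* if its probability is at least $1-n^{-C}$ for every $C$ and all large $n$. We write $X\prec Y$, or $X=O(Y)$, if $|X|\le n^\delta Y$ w.o.p. for every $\delta>0$, uniformly in indices and deterministic parameters. In $n^{-c}$, the constant $c>0$ depends only on $\tau$ and may decrease from line to line. Auxiliary variables are set to zero on the exceptional events where they are undefined. They are then polynomially bounded, so $\prec$ can be used inside expectations.

For a non-edge $\{i,j\}$ with $i\ne j$, let $X^+$ be the value of $X(A)$ after this edge is added. Adding the edge increases probabilities of events by a factor of at most $1/p_{ij}$, so bounds holding w.o.p. also hold afterwards. The letters $a,a',a''$ range over $\{i,j\}$, and $\iota_l=\mathbf 1\{l\in\{i,j\}\}$. Define
$$\nabla X=q(X^+-X),\qquad \operatorname{av}Z=n^{-2}\sum_{i\ne j}(1-A_{ij})Z_{ij}.$$
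For $t=1,2$, write $Z=O_t(Y)$ if $(\operatorname{av}|Z|^t)^{1/t}\prec Y$. Conditioning on the other entries gives $\mathbb E[\mathring A_{ij}X]=p_{ij}\mathbb E[(1-A_{ij})(X^+-X)]$. Hence
$$\mathbb E[M_{ij}X]=\mathbb E[V_{ij}X]+n^{-1}\mathbb E\big[(1-A_{ij})\nabla(\pi_{ij}X)\big].\tag{3}$$

We use the Bernstein, Efron–Stein and Talagrand convex concentration inequalities [22]. We also use the following bound [23, Corollary 3.12 and Remark 3.13]. If a symmetric matrix $X$ has independent centered entries bounded by $b$, and row sums of variances at most $v^2$, then
$$\mathbb P(\|X\|>Cv+t)\le ne^{-t^2/(Cb^2)}.\tag{4}$$

### B. Proof of Theorem IV.4

#### 1) Useful Lemmas

**Lemma VII.1.**

(a) We have $\hat p_{ij}=p_{ij}(1+x_i)(1+x_j)(1+\tilde x_{\varphi(i)\varphi(j)})$, where $x_i\prec q^{-1}$, $\tilde x\prec(nd)^{-1/2}$ and $\tilde x^+-\tilde x\prec(nd)^{-1}$. Moreover, $M_{ij}=H_{ij}(1+O(q^{-1}))$, $V_{ij}\prec n^{-1}$ and $\operatorname{tr}M\prec1$. W.o.p., $|M_{ij}|\asymp A_{ij}/q+q/n$.

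(b) W.o.p., $\|\mathring A\|\le Cq$ and $\|M\|\le C$. Also $\|\mathring S\|+\|\mathring S\mathbf 1\|_\infty\prec q^{-1}$.

(c) For bounded deterministic vectors $f,f',f''$, the variable $d^{-1}\langle f(\mathring Af')(\mathring Af'')\rangle$ is within $O(q^{-1})$ of its mean. Moreover, $\langle f(\xi^2-1)\rangle\prec n^{-c}$ and $\langle f\xi\rangle\prec n^{-1/2}$.

(d) Uniformly for complex $|u|\le3$, $R(u)\prec q^{-1}$ and $R^+(u)-R(u)\prec(nd)^{-1}$. Let $u_*$ be the smallest minimizer in Definition IV.2. Then $u_*-1$ and $\hat L-2$ are $O(q^{-1})$, and both change by $O((nd)^{-1})$ when an edge is added.

*Proof.* (a) The bounds on $x$ and $\tilde x$ follow from Bernstein's inequality. For $M$, note that $\hat B_{ij}$ equals $\sqrt{(1-\hat p_{ij})/\hat p_{ij}}$ on edges and $-\sqrt{\hat p_{ij}/(1-\hat p_{ij})}$ otherwise. For the trace, use $\sum_iH_{ii}\prec1$ and $\sum_i|H_{ii}|\prec q$.

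(b) Apply (4) to $\mathring A$. Then $\|x\|_*\le C/q$, so $\hat P-P$ has Frobenius norm at most $Cq$. Every entrywise power of $\hat P$ has rank one on each block. Expanding in such powers shows that entrywise multiplication by $\sigma$ multiplies the operator norm by at most $C/q$, and multiplication by $1/\sigma$ multiplies it by at most $Cq$. This bounds $\|M\|$. Next apply (4) and Bernstein's inequality to $(H_{ij}^2-1/n)$, whose entries and row sums of variances are at most $C/d$. The absolute row sums of $S-H\circ H$ are $O(q^{-1})$ by (a).

(c) By linearity and polarization, take $f\ge0$ and $f'=f''$ real. The square root of the variable is a convex $C/q$-Lipschitz function of the entries, with bounded second moment. Talagrand's inequality gives the first claim. The second is a special case, and the third is Bernstein's inequality.

(d) We have
$$N(h)=h\,(\mathring Sh)+N_2(h),\tag{5}$$
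where $N_2$ collects the terms of degree at least two in $S$. On bounded vectors, $\|N_2\|_\infty$ and the absolute row and column sums of its Jacobian are $O(1/d)$. By (b) and induction, the iterates $h=\Phi_u^t(u\mathbf 1)$, $t\le K$, satisfy $\|h-u\mathbf 1\|_\infty+\|N(h)\|_\infty\prec q^{-1}$.

Adding an edge changes $S_{ij}$ by $O(1/d)$. It changes any other $S_{ll'}$ by the relative amount $O((\iota_l+\iota_{l'})/d+1/(nd))$. Thus $\sum_{l,l'}|S^+_{ll'}-S_{ll'}|\prec1/d$. Induction gives $\|h^+-h\|_1\prec1/d$, and hence the bound on $R^+-R$. Cauchy's estimates give the same bounds for derivatives. The remaining claims follow because $u+1/u$ is uniformly convex on $[1/2,2]$, with its minimum at $1$. ∎

From now on $z$ may depend on $A$. We require $|z|\le C$ w.o.p., $|\operatorname{Im}z|\ge1/n$, and $z^+-z\prec(nd)^{-1}$.

**Lemma VII.2 (Adding an edge).** Let $\Theta$ be diagonal with $\Theta_l=(D_l^+/D_l)^{1/2}$, and let $b=(n\hat p_{ij}(1-\hat p^+_{ij}))^{-1/2}$. Then $\Theta(M^+-z^+)\Theta=M-z+\Delta$, where $\Delta=\Delta_0+\Delta_1+\Delta_2$ and
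$$\Delta_0=b(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)-\sum_a\frac z{D_a}\mathbf e_a\mathbf e_a^T,\qquad \Delta_1=\sum_a(\mathbf e_a\omega_a^T+\omega_a\mathbf e_a^T),$$
$$(\omega_a)_l=-\frac1{D_a}\sqrt{\frac{\hat p_{al}}n}\ \frac{2-\hat p_{al}-A_{al}}{2(1-\hat p_{al})^{3/2}}\prec\frac1{nq}.$$
The absolute row sums of $\Delta_2$ are $O(1/(nq))$. Up to an error $O(n^{-c}/(nq))$ in operator norm, $\Delta_2$ is a combination, with coefficients $O(1/(n^2q))$, of $k^2$ matrices $ff'^T$ with $f,f'$ bounded and deterministic. In particular, $\sum_{l,l'}|\Delta_{ll'}|\prec q^{-1}$.

*Proof.* We have $\hat p^+_{ll'}=\hat p_{ll'}\Theta_l^2\Theta_{l'}^2(1+\beta_{ll'})$, where $\beta\prec(nd)^{-1}$ is constant on blocks. With $\mathsf f(A,p)=(A-p)/\sqrt{1-p}$,
$$(\Theta M^+\Theta)_{ll'}=(1+\beta_{ll'})^{-1/2}(n\hat p_{ll'})^{-1/2}\,\mathsf f(A^+_{ll'},\hat p^+_{ll'}).$$
The change in the first argument of $\mathsf f$ and the term $-z(\Theta^2-I)$ give $\Delta_0$. Now expand in the second argument. The terms linear in $\Theta_a^2-1=1/D_a$ give $\Delta_1$. The term linear in $\beta$ is
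$$-\beta_{ll'}\sqrt{p_{ll'}/n}\,\big(1+O(q^{-1}+\rho+A_{ll'})\big).$$
Its leading part has the asserted form, and its error is bounded by absolute row sums.

The prefactor $(1+\beta)^{-1/2}$ contributes blockwise multiples of $M$ of size $O(1/(nd))$. The remaining errors are $O(1/(nd))$ on the diagonal and on $\{i,j\}^2$, $O(1/(n^2q))$ elsewhere in rows and columns $i,j$, and $O(1/(n^3q))$ otherwise. All these contributions have norm $O(1/(nd))$ and absolute row sums $O(1/(nq))$. ∎

Write $\check G=(M-z+\Delta)^{-1}$ and $\tilde G=(M-z+\Delta_0)^{-1}$, so that $G^+=\Theta\check G\Theta$. Let $m_{sc}$ be the Stieltjes transform of the semicircle law.

**Lemma VII.3 (Entrywise law).**

(a) Let $\lambda\ge1$ and $\Psi\ge n^{-1/2}$ be deterministic, and put $\Lambda=\Psi^{1/2}+q^{-1}$. Suppose $G_{ll'}\prec\lambda$, $\|G\mathbf e_l\|_2\prec\sqrt n\,\Psi$, and $\lambda^3(\Lambda+\rho)\le n^{-\delta}$ for some $\delta>0$. Then $G_{ll'}-mI_{ll'}\prec\Lambda$ and $1+zm+m^2\prec\Lambda$.

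(b) Simultaneously for all $|z|\le C$ with $n^{-3/4}\le|\operatorname{Im}z|\le1$,
$$G_{ll'}\prec1,\qquad m-m_{sc}\prec n^{-c},\qquad \|G\mathbf e_l\|_2^2\prec\operatorname{Im}m/\operatorname{Im}z .$$

*Proof.* (a) Lemma VII.2 and the Neumann series give
$$(\check G-G)_{ll'}\prec\lambda^2/q,\qquad \|(\check G-G)\mathbf e_l\|_2\prec\lambda\sqrt n\,\Psi/q,\tag{6}$$
and the same bounds for $\tilde G$. Since $\pi_{ij}qb=(1-p_{ij})^{-1}+O(q^{-1})$, they also give
$$\nabla(\pi_{ij}G_{jl})=-\frac{g_jG_{il}}{1-p_{ij}}+O\big(|G_{ij}G_{jl}|+\lambda^3(\Psi+q^{-1})\big).$$
Let $X_{il}=I_{il}+(z+m)G_{il}=\sum_jM_{ij}G_{jl}+mG_{il}$, so $\nabla X_{il}\prec\lambda^3$. Suppose $X_{il}\prec\beta$ for all $i,l$. The identity $g_l-m=g_l\,n^{-1}\operatorname{tr}X-mX_{ll}$ gives $g_l-m\prec\lambda\beta$. By Bernstein's inequality,
$$\frac1n\sum_{j\ne i}\frac{1-A_{ij}}{1-p_{ij}}\,g_j=m+O(\lambda q/n+\lambda\rho\beta).$$
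Also $\sum_j|V_{ij}G_{jl}|\prec\Psi$ and $M_{ii}\prec q^{-1}$. Multiply $X_{il}$ by $\overline{X_{il}}|X_{il}|^{2t-2}$ and apply (3). The term $mG_{il}$ cancels, leaving
$$\mathbb E|X_{il}|^{2t}\prec\mathbb E\Big[\lambda^3(\Lambda+\rho\beta)|X_{il}|^{2t-1}+\lambda^3\Psi\big(|X_{il}|+\lambda^3/q\big)^{2t-2}\Big].$$
Young's and Markov's inequalities give $X_{il}\prec\lambda^3(\Lambda+\rho\beta)$. Finitely many iterations give $X_{il}\prec\lambda^3\Lambda$. Since $n^{-1}\operatorname{tr}X=1+zm+m^2$, w.o.p. $m$ and $1/(z+m)$ are bounded, and hence so are the entries of $G$. Repeat the argument with $\lambda=1$.

(b) We bootstrap in $\eta=\operatorname{Im}z>0$, as in [24]. Ward's identity $\|G\mathbf e_l\|_2^2=\operatorname{Im}G_{ll}/\eta$ implies that $\eta\max|G_{ll'}|$ is nondecreasing in $\eta$. Fix $\delta>0$ and $\lambda=n^{\min(\delta,\tau)/100}$. Starting at $\eta=1$, repeatedly divide $\eta$ by at most $\lambda$ and apply (a) with $\Psi^2=\lambda/(n\eta)$. This bounds the entries of $G$ for $\eta\ge n^{-1+\delta}$. A net argument makes the bounds simultaneous in $z$.

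As $\delta$ is arbitrary, the unit eigenvectors of $M$ have entries $O(n^{-1/2})$. The third claim follows by spectral decomposition. Finally, $m$ is within $O(n^{-c})$ of a root of $1+zm+m^2$. At $\eta=1$ this root is $m_{sc}$, because $\operatorname{Im}m>0$. The distance between the two roots is increasing in $\eta$, so continuity proves the second claim. ∎

Fix a large constant $C_0$. In the next four lemmas,
$$z=\pm(\hat L+n^{-2/3}\zeta),\qquad -C_0\le\operatorname{Re}\zeta\le C_0n^{2/3},\qquad C_0^{-1}\le|\operatorname{Im}\zeta|\le C_0,\tag{7}$$
with $\zeta$ deterministic. We assume that a deterministic $\Psi\in[n^{-1/3},n^{-1/6}]$ satisfies
$$\operatorname{Im}m\prec n^{1/3}\Psi^2\quad\text{uniformly on (7)}.\tag{8}$$
This is true for $\Psi=n^{-1/6}$. With $\Lambda=\Psi^{1/2}+q^{-1}$, Lemma VII.3 and (1) give
$$\|G\mathbf e_l\|_2\prec\sqrt n\,\Psi,\qquad \|G\|\prec n\Psi,\qquad G_{ll'}-mI_{ll'}\prec\Lambda,\qquad q\Lambda/n\prec n^{-c}\Psi^2 .\tag{9}$$
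Also $m=m_0+O(n^{-c})$ and $z+m=-1/m_0+O(n^{-c})$, for a deterministic real $m_0$ with $C^{-1}\le|m_0|\le1$.

We now introduce a class of weights that is stable under adding an edge. A scalar $\mathsf c$ is *slow* if $\mathsf c\prec1$ and $\nabla\mathsf c\prec\Psi^2$. Given a fixed rooted tree, a *tree vector* has the form
$$f_i=\sum_{(l_\alpha):\ l_{\rm root}=i}\ \prod_{\text{edges }\alpha\alpha'}\frac{A_{l_\alpha l_{\alpha'}}}d\ \prod_\alpha c_\alpha(l_\alpha)\ \prod Q_{l_\alpha l_{\alpha'}} .$$
The $c_\alpha$ are bounded and deterministic. The last product has a fixed number of factors $Q\in\{I,G,\overline G\}$, each joining two possibly equal vertices of the tree.

An *admissible* vector is a finite combination of tree vectors with slow coefficients. An *extended* vector is a finite sum $f=\sum_t\xi^tf_t$ with $f_t$ admissible, and we put $\dot f=\sum_tt\xi^{t-1}f_t$. The symbol $\kappa$ denotes any *kernel*, meaning a finite sum of products $f_if'_j$ of admissible vectors. The symbol $\hat\kappa$ denotes such a sum with extended vectors and arbitrary random scalar coefficients $O(1)$. The numbers of terms do not depend on $n$, and entrywise errors $O(n^{-10})$ are allowed throughout.

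**Lemma VII.4.** Every extended vector $f$ satisfies
$$\|f\|_\infty+\|\nabla f\|_\infty\prec1,\qquad \langle|\nabla f|\rangle\prec\Psi^2,\qquad \nabla f_i=\dot f_i/s_i+q^{-1}\kappa^\flat+O_2(\Psi),$$
where $\kappa^\flat$ is of the form $\hat\kappa$, and is a kernel if $f$ is admissible. If $f$ is admissible and no resolvent factor meets a root, the last error is $O_2(\Lambda\Psi)$.

*Proof.* Since $\nabla\xi_l=\iota_l/s_l$, the product rule reduces the claim to tree vectors. W.o.p. all degrees are at most $Cd$. Hence the weight $\prod(A/d)$ has bounded sum when any one label is fixed. This bounds $f$, and with (6) it bounds $\nabla f$.

Changing an $A$-factor contributes $O(1/(nq))$ to $\langle|\nabla f|\rangle$. For a resolvent factor, use
$$|(\check G-G)_{ll'}|\le\sum_{r,r'}|\Delta_{rr'}|\big(|G_{lr}|^2+|\check G_{r'l'}|^2\big).$$
Averaging over labels, with (6) and (9), gives a contribution $O(\Psi^2)$. The factors $\Theta$ contribute $O(1/(nq))$.

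For the expansion, first replace each $G^+_{ll'}$ by $\Theta_l\Theta_{l'}\tilde G_{ll'}$. Since $\check G-\tilde G=-\tilde G(\Delta_1+\Delta_2)\check G$, the error in this entry is $O(q^{-1}\Psi(\Lambda+\iota_l+\iota_{l'}))$. Next expand $\tilde G$ in powers of $\Delta_0$ to a high fixed order. Substitute $\Theta_l=1+\sum_aI_{la}(\Theta_a-1)$ and $A^+=A+\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$.

The vector $x$ is admissible, $z$ and $\tilde x$ are slow, and all powers of $p_{ij}/\rho$ are kernels. Taylor expansion in $x$ and $\rho$ therefore shows that $qb$, $dz/D_a$ and $d(\Theta_a-1)$ are kernels. Apart from $f_i$ itself, two kinds of terms occur.

The first kind has a single factor $b$ and no other change. After multiplication by $q$, these terms and the replacement errors are bounded by weighted sums of
$$(\Lambda+\iota_{l_\alpha})(\Psi+|G_{l_{\alpha'}j}|),$$
where $\alpha,\alpha'$ are the ends of a resolvent factor. By Cauchy–Schwarz they are $O_2(\Psi)$. If $\alpha$ is not the root, the weighted sum of $\iota_{l_\alpha}$ is $O(1/d)$, and they are $O_2(\Lambda\Psi)$.

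Every other term has coefficient $d^{-1}\kappa$. Replacing a tree edge by the new edge cuts the tree, pins the child to $i$ or $j$, and attaches an $I$-factor to the parent. After merging pinned vertices, we obtain a sum over two trees rooted at $i$ and $j$. If no factor $Q$ joins the two trees, this sum is a kernel. Otherwise, Cauchy–Schwarz bounds its mean square over $(i,j)$ by $O(n^{-2}\sum_{l,l'}|Q_{ll'}|^2)=O(\Psi^2)$. ∎

In particular, averages of admissible vectors are slow. Admissible vectors are therefore closed under products, conjugation, $f\mapsto Af/d$ and $f\mapsto\langle f\rangle\mathbf 1$.

Put $U_{ij}=\sqrt{np_{ij}/d_i}$ and $\mathcal U=U/n$. The entry $U_{ij}$ depends on $i$ only through $\varphi(i)$, and $s_iU_{ij}=s_jU_{ji}$. Taylor expansion shows that $\pi$ is a kernel without resolvent factors, and that
$$\begin{aligned}&\pi_{ij}=s_iU_{ij}+n^{-c}\hat\kappa,\qquad \pi_{ij}qb=1+n^{-c}\hat\kappa,\qquad nV_{ij}=-\xi_iU_{ij}-\xi_jU_{ji}+n^{-c}\hat\kappa,\\ &nq(\omega_a)_l=-U_{al}/s_a+n^{-c}\hat\kappa_{al}+\mathring A_{al}\kappa_{al}.\end{aligned}\tag{10}$$
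The expansion in the last proof also gives
$$\check G_{aa'},\ \tilde G_{aa'}=I_{aa'}g_a+q^{-1}\kappa+O(|G_{ij}|+\Psi).\tag{11}$$
Finally, for arbitrary vectors $f,f'$, Lemma VII.1(b) gives
$$\operatorname{av}(f_if'_j)=\langle f\rangle\langle f'\rangle-n^{-2}f^TPf'+O\big(\tfrac qn\|f\|_*\|f'\|_*\big).\tag{12}$$

**Lemma VII.5.** For all extended vectors $f,f'$,
$$n^{-2}f^TGf'\prec n^{-c}\Psi^2,\qquad \|Gf/n\|_*\prec\Psi^{3/2}.$$

*Proof.* Suppose $n^{-2}f^TGf'\prec\Gamma$ for all extended vectors, where $\Psi^3\le\Gamma\le\Psi$. By (9) this holds for $\Gamma=\Psi$. Ward's identity and (9) give
$$\|Gf/n\|_*^2\prec\Gamma\Psi,\qquad \|Gf/n\|_\infty\prec\Psi .$$
It therefore suffices to improve $\Gamma$.

Fix extended vectors $f',h$. Put $y=Gf'/n$, $y'=Gh/n$, $\ell(f)=\langle fy\rangle$ and $X=\ell(h)$. Let
$$Y_l=|y_l|+|y'_l|+\|y\|_*+\|y'\|_*+\Psi^{3/2},$$
so that $\|Y\|_*^2\prec\Gamma\Psi$ and $Y_l\prec\Psi$.

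*Effect of an edge.* Lemma VII.2 gives $\|\Delta y\|_1+\|\Delta y'\|_1\prec(Y_i+Y_j)/q$. By Lemma VII.4 and (9), replacing $f',h$ by $\Theta f'^+,\Theta h^+$ contributes $O(\Lambda\Psi^2)$ to $\nabla y_j$ and $O(\Psi^3)$ to $\nabla X$. The identity $\check G=G-G\Delta G+G\Delta\check G\Delta G$ then gives
$$|\nabla y_j|\prec Y_i+Y_j,\qquad |\nabla X|\prec Y_iY_j+q^{-1}(Y_i^2+Y_j^2).\tag{13}$$
Using $\check G=G-\check G\Delta G$ and (11), we obtain more precisely
$$\nabla y_j=-qb\,g_jy_i-g_j\,q\omega_j^Ty+q^{-1}\sum_a\big(\kappa y_a+\kappa\,q\omega_a^Ty\big)+O_1\big(\Psi\|Y\|_*+\Lambda\Psi^2\big).\tag{14}$$
The error includes $q(\check G\omega_a)_jy_a$ and $q(\check G\Delta_2y)_j$. By (10),
$$q\omega_a^Ty=-(\mathcal Uy)_a/s_a+O(n^{-c}\Gamma)+O_2(q\Psi/n),\qquad \|\mathcal Uy\|_\infty\prec\Gamma .$$

*A linear equation.* For any extended $f$, we have $z\ell(f)=n^{-1}\sum_{i,j}f_iM_{ij}y_j+O(1/n)$. The terms with $i=j$ contribute $O(q\Psi/n)$. Multiply by $F=\overline X|X|^{2t-2}$ and apply (3). Define
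$$\Gamma'=n^{-c}(\Gamma+\Psi^2)+\Psi^{3/2}\Gamma^{1/2}+(\Gamma\Psi)^{3/4}.$$
By (12), $\operatorname{av}(\hat\kappa y_a)\prec\Gamma+q\Psi/n$, and dropping the restriction to non-edges changes this average by $O(\rho\Gamma+q\Psi/n)$. Thus (10), (14) and Lemma VII.4 give
$$\begin{aligned}n^{-1}\textstyle\sum_{i\ne j}f_iV_{ij}y_j&=-\langle\xi f\,(\mathcal Uy)\rangle-\ell(\xi\,\mathcal Uf)+O(\Gamma'),\\ \operatorname{av}[\nabla(\pi_{ij}f_i)\,y_j]&=\langle\dot f\,(\mathcal Uy)\rangle+O(\Gamma'),\\ \operatorname{av}[\pi_{ij}f_i\nabla y_j]&=-m\ell(f)+m\ell(\mathcal U^T\mathcal Uf)+O(\Gamma'),\\ q^{-1}\operatorname{av}[\nabla(\pi_{ij}f_i)\nabla y_j]&=O(\Gamma').\end{aligned}$$
For the term containing $\nabla F$, (13) gives $X^+-X\prec\Psi^2/q$ and
$$\operatorname{av}|y_j^+\nabla X|\prec\|Y\|_*^3+q^{-1}\Psi\|Y\|_*^2\prec\Gamma'^2 .$$
Consequently
$$|\mathbb E[\mathcal R(f)F]|\prec\mathbb E\big[\Gamma'|X|^{2t-1}+\Gamma'^2(|X|+\Gamma')^{2t-2}\big],$$
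where
$$\mathcal R(f)=m_0^{-1}\ell\big((I+m_0^2\,\mathcal U^T\mathcal U)f\big)+\langle(\dot f-\xi f)(\mathcal Uy)\rangle-\ell(\xi\,\mathcal Uf).$$
By Young's inequality, $\ell(h)\prec\Gamma'$ whenever some $f$ satisfies $m_0\mathcal R(f)=\ell(h)+O(\Gamma')$.

*Solving the equation.* Both $\mathcal Uf$ and $\mathcal Uy$ are constant on communities. We choose $f$ in three stages.

1. If $h=\xi h_0$ with $h_0$ bounded and deterministic, take $f=h$. By Lemma VII.1(c), $\mathcal Uf$ and the community averages of $\dot f-\xi f=(1-\xi^2)h_0$ are $O(n^{-c})$. Hence $\ell(h)\prec\Gamma'$.
2. If $h$ is bounded and deterministic, take $f=(I+m_0^2\,\mathcal U^T\mathcal U)^{-1}h$. Positivity gives $\|f\|_*\le\|h\|_*$, so $\|f\|_\infty\le\|h\|_\infty+C\|f\|_*\le C$. The last two terms of $\mathcal R(f)$ are $O(\Gamma')$ by Lemma VII.1(c) and stage 1. Hence $\ell(h)\prec\Gamma'$.
3. For general $h$, take $f=h$. All terms involving $\mathcal U$ are $O(\Gamma')$ by stages 1 and 2.

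We may therefore replace $\Gamma$ by $\Gamma'$. The exponent $c$ in $\Gamma'$ does not depend on the vectors, and we may assume $c\le1/6$. While $\Gamma\ge n^{-c/2}\Psi^2$, each replacement gains a fixed power of $n$. Finitely many steps prove the lemma. ∎

Define
$$\mathcal P=1+zm+m^2+R(m),\qquad r=\mathbf 1+(z+m)g+N(g).$$

**Lemma VII.6.** There is an admissible vector $v$ such that
$$\mathcal P=\langle vr\rangle+O(1/n),\qquad \|v-\mathbf 1\|_\infty\prec\Lambda,\qquad \nabla v_i=q^{-1}\kappa+O_2(\Lambda\Psi).$$

*Proof.* Call an admissible vector *flat* if it is entrywise within $O(\Lambda)$ of a constant vector. Call it *small* if it is a finite sum of products $ff'$ of admissible vectors, where $\|f'\|_\infty\prec\Lambda$ and no resolvent factor meets a root of $f'$. Small vectors are flat. By Lemma VII.4 and the product rule, they satisfy the expansion claimed for $v$.

For $t\ge1$ we have $S_{ij}^t=d^{1-t}(d^{-1}A_{ij}\kappa+n^{-1}\kappa)$, with kernels free of resolvent factors. By Lemma VII.1(b), $\mathring Sf$ is therefore small whenever $f$ is flat. Let $\Phi=\Phi_m$, and let $\mathsf J$ denote the Jacobian in $h$, with $m$ held fixed. For flat $h$ and $f$, (5) shows that $N(h)$ and
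$$\begin{aligned}\mathsf JN(h)^Tf&=f\,(\mathring Sh)+\mathring S(hf)+\mathsf JN_2(h)^Tf,\\ \mathsf J\Phi(h)^Tf&=m\,\mathsf JN(h)^Tf-\langle fh\rangle\,\mathsf JN(h)^T\mathbf 1-\langle N(h)\rangle f\end{aligned}$$
are small. In particular, $\Phi$ preserves flatness.

Direct substitution gives $\Phi(g)-g=mr-\langle r\rangle g$. Let $R_t(h)=\langle N(\Phi^t(h))\rangle$. Integrating along the segment from $g$ to $\Phi(g)$, which consists of flat vectors, we get
$$R_K(g)-R_0(g)=\sum_{t<K}\big(R_t(\Phi(g))-R_t(g)\big)=\big\langle v'(mr-\langle r\rangle g)\big\rangle .$$
Here $v'$ is small by the chain rule. Indeed, the integrands are polynomials of bounded degree, so their integrals are finite combinations of their values.

If $h$ is bounded and $h'$ is entrywise within $O(q^{-1})$ of $m\mathbf 1$, then (5) and Lemma VII.1(b) give
$$\|N(h)-N(h')\|_*+\|\Phi(h)-\Phi(h')\|_*\prec q^{-1}\|h-h'\|_* .$$
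Comparing the iterates of $g$ and $m\mathbf 1$ yields $R_K(g)-R(m)\prec q^{-K}\le1/n$. Since $\langle r\rangle=1+zm+m^2+R_0(g)$, we can take $v=(1-\langle v'g\rangle)\mathbf 1+mv'$. ∎

**Lemma VII.7 (Loop equation).** Let $F=F(A)$ be polynomially bounded, and let $F^\sharp$ be the maximum of $|\nabla F|$ over non-edges. Then, for large $n$,
$$\Big|\mathbb E\big[(\mathcal P+n^{-2}\operatorname{tr}G^2)F\big]-\mathbb E\operatorname{av}\Big[\frac{G_{ij}}{qb}\nabla F\Big]\Big|\le n^{-c}\,\mathbb E\big[\Psi^2|F|+\Psi F^\sharp\big]+n^{-10}.\tag{15}$$
If $z'$ is another point of the form (7), with either sign, then $\nabla m(z')\prec\Psi^2$ and
$$\operatorname{av}\Big[\frac{G_{ij}(z)}{qb}\nabla m(z')\Big]=-\frac2{n^3}\operatorname{tr}\big(G(z)G(z')^2\big)+O(n^{-c}\Psi^3).\tag{16}$$

*Proof.* Call an array $Z$ *negligible* if $\operatorname{av}(\kappa Z)\prec n^{-c}\Psi^2$ for every kernel $\kappa$. This property survives multiplication by kernels, and every $O_1(n^{-c}\Psi^2)$ array has it. The array $q^{-1}G_{ij}$ is negligible by Lemma VII.5, because the omitted edges contribute $O(\rho\Lambda/q)=O(q\Lambda/n)$.

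*Step 1: the perturbations $\Delta_1$ and $\Delta_2$.* Put $\chi_{aa'}=q(G\omega_a)_{a'}$. By (10), split $\omega_a$ into a smooth part and the part containing $\mathring A$. The latter has Euclidean norm $O(1/n)$.

By Lemma VII.5 and (12), the smooth part of $\chi_{aa'}$ is negligible and $O_2(\Psi^{3/2})$. The other part is $O(\sqrt\rho\,\Psi)$ by Cauchy–Schwarz. When $a\ne a'$ it is also $O_2(q\Psi/n)$, since $\|\mathring A\|\prec q$ and $G$ has Frobenius norm $O(n\Psi)$. Hence $\chi_{aa'}=O_2(n^{-c}\Psi)$, and $\chi_{ij}$, $\chi_{ji}$ and $q^{-1}\chi_{aa}$ are negligible. The same splitting gives
$$q\,\omega_a^TG\omega_{a'}\prec n^{-c}\Psi^2,\qquad q\|G\omega_a\|_2\prec n^{-c}\sqrt n\,\Psi .\tag{17}$$
The description of $\Delta_2$ in Lemma VII.2, with Lemma VII.5 and (6), gives
$$q(\tilde G\Delta_2\check G)_{aa'}=O_1(n^{-c}\Psi^2),\qquad \tfrac qn\operatorname{tr}(\Delta_2G^2)\prec n^{-c}\Psi^2 .\tag{18}$$

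Now use $\check G=G-\check G\Delta G$, (11) and (17). They show that $q(\check G\omega_a)_{a'}-\chi_{aa'}$ is $O(\Psi/q)$ and equals $q^{-1}\sum_{a''}\kappa\chi_{aa''}+O_1(n^{-c}\Psi^2)$. The same holds for $\tilde G$. Inserting this into $\check G-\tilde G=-\tilde G(\Delta_1+\Delta_2)\check G$ gives
$$q(\check G-\tilde G)_{aa'}=-g_a\chi_{aa'}-g_{a'}\chi_{a'a}+\text{negligible},\qquad q(\check G-\tilde G)_{aa'}\prec\Psi .\tag{19}$$

By (6), $\nabla m=-\frac qn\operatorname{tr}(\Delta G^2)+O(\Psi^2/q)$. So (17) and (18) give
$$\nabla m=-\frac{2qb}n(G^2)_{ij}+O(n^{-c}\Psi^2).$$
Apply this at $z'$. Restoring the edges and the diagonal in the average costs $O(\sqrt\rho\,\Psi^3+\Psi^2/n)$, by Cauchy–Schwarz. This proves (16).

*Step 2: an exact cancellation.* For $i\ne j$, let $G_{[ij]}$ be the $2\times2$ block of $G$ on $\{i,j\}$, and let $\mathsf D=\det G_{[ij]}$. Since $\phi(u)+\phi(u)^2=u$,
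$$M_{ij}G_{ij}+\phi(S_{ij}g_ig_j)=M_{ij}\Omega_{ij},\qquad \Omega_{ij}:=\frac{G_{ij}+M_{ij}\mathsf D}{1-M_{ij}G_{ij}+\phi(M_{ij}^2g_ig_j)} .$$
By (9),
$$\Omega_{ij}=G_{ij}+M_{ij}g_ig_j+O(\Lambda|M_{ij}|).\tag{20}$$
On non-edges, $\Omega_{ij}=G_{ij}+O(q/n)$, so $q^{-1}\Omega$ is negligible.

Let $\tilde\Omega$ be the same expression evaluated at $(M_{ij}+b,\tilde G)$. We have $\tilde G_{[ij]}^{-1}=G_{[ij]}^{-1}+\Delta_0$. Comparing off-diagonal entries shows that $M_{ij}+G_{ij}/\mathsf D$ is unchanged. The numerator of $\Omega$ is therefore multiplied by exactly
$$\det(I+\Delta_0G_{[ij]})^{-1}=1-2bG_{ij}+d^{-1}\big(\kappa+O(|G_{ij}|)\big).$$
The denominator is multiplied by $1-bG_{ij}+d^{-1}(\kappa+O(|G_{ij}|))$. Hence
$$q(\tilde\Omega-\Omega)=-qb\,G_{ij}\Omega+q^{-1}\big(\kappa+O(|G_{ij}|)\big)\Omega=-qb\,G_{ij}^2+\text{negligible}.$$

Let $\check\Omega$ be the expression evaluated at $((\Theta M^+\Theta)_{ij},\check G)$. The first argument is $M_{ij}+b+O(1/(nq))$. Since $\Omega-G_{ij}$ is $M_{ij}$ times an analytic function, Taylor's formula gives
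$$q(\check\Omega-\tilde\Omega)=q(\check G-\tilde G)_{ij}+\sum_{a,a'}\big(\kappa+O(|G_{ij}|+\Psi)\big)(\check G-\tilde G)_{aa'}+O(\Psi^2/q+1/n).$$
This is negligible by (19). Finally, $\Omega^+=\Theta_i\Theta_j\check\Omega$ and $\Theta_i\Theta_j=1+d^{-1}\kappa$. We conclude that
$$\nabla\Omega=-qb\,G_{ij}^2+\text{negligible},\qquad \nabla\Omega=O_2(\Psi).\tag{21}$$

*Step 3: summation.* Use $1+zg_i=\sum_jM_{ij}G_{ij}$, and replace $\phi_K$ by $\phi$ at a cost of $O(d^{-K})$. The terms with $i=j$ contribute $mn^{-1}\operatorname{tr}M+O(q\Lambda/n)$ to $\langle vr\rangle$. By Lemma VII.6,
$$\mathcal P=\frac1n\sum_{i\ne j}v_iM_{ij}\Omega_{ij}+O(n^{-c}\Psi^2).$$
Multiply by $F$ and apply (3). In $n^{-1}\sum_{i\ne j}v_iV_{ij}\Omega_{ij}$, the three terms of (20) contribute $O(n^{-c}\Psi^2)$, $O(1/n)$ and $O(q\Lambda/n)$, respectively. Here we used (10), Lemma VII.5 and $\|M\|\prec1$. The rest is the expectation of
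$$F\operatorname{av}\big[\pi_{ij}v_i\nabla\Omega+\nabla(\pi_{ij}v_i)\Omega^+\big]+\operatorname{av}\big[(\pi_{ij}v_i\Omega)^+\nabla F\big].$$
We have $\nabla(\pi_{ij}v_i)=q^{-1}\kappa+O_2(\Lambda\Psi)$ and $\pi_{ij}v_iqb=1+O(n^{-c})$. By (21), the first average is $-\operatorname{av}G_{ij}^2+O(n^{-c}\Psi^2)$. In the second, $(\pi_{ij}v_i\Omega)^+=G_{ij}/(qb)+O_2(n^{-c}\Psi)$.

It remains to replace $\operatorname{av}G_{ij}^2$ by $n^{-2}\operatorname{tr}G^2$. The diagonal costs $O(1/n)$. For the edges, use
$$\mathbb E\big[A_{ij}|G_{ij}|^2|F|\big]=\frac{p_{ij}}{1-p_{ij}}\mathbb E\big[(1-A_{ij})|G^+_{ij}|^2|F^+|\big]$$
and $G^+_{ij}\prec|G_{ij}|+q^{-1}$. Their total is at most of order $(\rho\Psi^2+1/n)\,\mathbb E[|F|+F^\sharp]$, which is absorbed in (15). ∎

#### 2) Proof of Main Result

Define
$$\mathfrak s_\pm(\zeta)=n^{1/3}\Big(u_*\pm m\big(\pm(\hat L+n^{-2/3}\zeta)\big)\Big)=n^{1/3}u_*+\sum_l\frac1{n^{2/3}(\pm\lambda_l(M)-\hat L)-\zeta}.$$
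Since $R$ is even, the arguments at the two edges are identical. We write them for $\mathfrak s=\mathfrak s_+$.

*Step 1: the polynomial near the edge.* Let $Z(m)=-(1+m^2+R(m))/m$, so that $\mathcal P=m(z-Z(m))$. By Lemma VII.1(d), w.o.p. $Z(-u_*)=\hat L$ and $Z'(-u_*)=0$. Thus
$$Z(m)-\hat L=(m+u_*)^2\mathcal Q(m),$$
where $\mathcal Q(m)=-1/m+O(q^{-1})$ is analytic on a fixed neighborhood of $[-1,-C^{-1}]$. The map $m\mapsto(m+u_*)\sqrt{\mathcal Q(m)}$ is real on this interval. Its derivative is close to $(1-m)/(2(-m)^{3/2})$, which is positive there.

Put $\varsigma=\mathfrak s\sqrt{\mathcal Q(m)}$, $\mathcal Y=n^{2/3}\mathcal P$ and $\dot{\mathcal Y}=n^{1/3}\partial_m\mathcal P$. Since $m=m_0+O(n^{-c})$, w.o.p.
$$\mathcal Y=-m(\varsigma^2-\zeta),\qquad |\varsigma|\asymp|\mathfrak s|,\qquad |\operatorname{Im}\varsigma|\asymp|\operatorname{Im}\mathfrak s|,\qquad |\dot{\mathcal Y}|\le C(|\varsigma|+|\zeta|^{1/2}).$$
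On (7) we have $|\operatorname{Im}\sqrt\zeta|\le C|\zeta|^{-1/2}$. Also $\min_\pm|\varsigma\pm\sqrt\zeta|\le C|\mathcal Y|/(|\varsigma|+|\zeta|^{1/2})$. Therefore, w.o.p.,
$$|\varsigma|\le|\zeta|^{1/2}+C|\mathcal Y|^{1/2},\qquad |\operatorname{Im}\mathfrak s|\,(|\varsigma|+|\zeta|^{1/2})\le C(1+|\mathcal Y|).\tag{22}$$
In particular, $|\operatorname{Im}\mathfrak s|^2\le C(1+|\mathcal Y|)$.

*Step 2: moments.* Write $\Psi=n^{-1/3}\psi$, so that (8) reads $\operatorname{Im}\mathfrak s_\pm\prec\psi^2$. By Lemma VII.1(d),
$$\nabla\mathcal Y=n^{1/3}\dot{\mathcal Y}\,\nabla m+O(n^{2/3}\Psi^3/q),\qquad \mathcal Y^+-\mathcal Y\prec\psi^2/q .$$
Apply Lemma VII.7 with $F=\overline{\mathcal Y}|\mathcal Y|^{2t-2}$, $t\ge2$. By spectral decomposition, $n^{-4/3}|\operatorname{tr}G^2|$ and $n^{-2}|\operatorname{tr}(G(z)G(z')^2)|$ are at most $C|\operatorname{Im}\mathfrak s|$ for $z'\in\{z,\bar z\}$. Hence
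$$\mathbb E|\mathcal Y|^{2t}\le C_t\,\mathbb E\big[|\operatorname{Im}\mathfrak s|(|\mathcal Y|+|\dot{\mathcal Y}|)|\mathcal Y|^{2t-2}\big]+n^{-c}\,\mathbb E\big[(\psi^2|\mathcal Y|+\psi^3|\dot{\mathcal Y}|+\psi^4)(|\mathcal Y|+\psi^2)^{2t-2}\big].$$
By (22), the first term is at most $C_t\,\mathbb E(1+|\mathcal Y|)^{2t-1/2}$. Young's inequality yields
$$(\mathbb E|\mathcal Y|^{2t})^{1/2t}\le C_t\big(\psi^2+\psi^{3/2}|\zeta|^{1/4}\big).\tag{23}$$
Insert this into (22), treating $|\zeta|\le\psi^2$ and $|\zeta|>\psi^2$ separately. In both cases $\operatorname{Im}\mathfrak s\prec\psi$. So (8) remains valid with $\psi^{1/2}$ in place of $\psi$. Iterating from $\psi=n^{1/6}$ gives $\operatorname{Im}\mathfrak s_\pm\prec n^\delta$ for every $\delta>0$. Thus (8) and (23) hold with $\psi=1$.

*Step 3: tightness.* Suppose a rescaled eigenvalue lies in $[l-1,l+1]$, where $1\le l\le C_0n^{2/3}$. Then $\operatorname{Im}\mathfrak s(l+\mathrm i)\ge1/2$, and (22) forces $1+|\mathcal Y|\ge\sqrt l/C$. By (23) with $t=4$, this has probability at most $Cl^{-2}$. Since $\|M\|\le C$ w.o.p. and $C_0$ is large, summing over $l$ gives
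$$\limsup_n\mathbb P\big(n^{2/3}(\lambda_1(M)-\hat L)>x\big)\le C/x,\qquad x\ge1 .\tag{24}$$

*Step 4: the limit.* For $\zeta$ in a compact subset of $\mathbb C\setminus\mathbb R$, Steps 1 and 2 give
$$\mathfrak s\prec1,\qquad \mathcal Y=\mathfrak s^2-\zeta+O(n^{-c}),\qquad \nabla\mathfrak s=n^{1/3}\nabla m+O(n^{-2/3})\prec n^{-1/3}.$$
Let $z_j$ correspond to $\zeta_j$. Spectral decomposition gives
$$n^{-4/3}\operatorname{tr}G(z_1)^2=\mathfrak s'(\zeta_1),\qquad n^{-2}\operatorname{tr}\big(G(z_1)G(z_j)^2\big)=\partial_{\zeta_j}\frac{\mathfrak s(\zeta_1)-\mathfrak s(\zeta_j)}{\zeta_1-\zeta_j}.$$
Apply Lemma VII.7 at $z_1$ with $F=\prod_{j\ge2}\mathfrak s(\zeta_j)$, and multiply by $n^{2/3}$. The result is (2), with error $O(n^{-c})$. By Theorem IV.3, the point process at each edge converges vaguely to Airy$_1$.

*Step 5: independence.* Let $F_0$ be a smooth function of finitely many values of $\mathfrak s_-$, with values in $[1,2]$ and bounded derivatives. Repeat Step 4 with $FF_0$ in place of $F$. The additional main terms contain $n^{-2}\operatorname{tr}(G(z)G(z')^2)$ with $|z-z'|\ge3$. By the resolvent identity and (9), this is $O(n^{-2/3})$. So (2) also holds under the probability measure with density $F_0/\mathbb EF_0$, and the upper edge converges to Airy$_1$ under that measure.

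The Nevanlinna functions $\mathfrak s_-$ are tight for locally uniform convergence, by (22) and (23). In any joint subsequential limit, the upper point process is therefore independent of the limit of $\mathfrak s_-$. Locally uniform convergence of Nevanlinna functions implies vague convergence of their representing measures [18, Lemma 2.1]. Hence the two limiting point processes are independent. Finally, (24) and its analogue at the lower edge turn vague convergence into convergence of the first $r$ points at each edge. ∎

### C. Proof of Theorem IV.5

Here $p_{ij}=\rho s_i^2s_j^2$. Put $\vartheta=s^{-2}-\mathbf 1$ and $\varpi=\mathring S\mathbf 1$. Then
$$\langle s^2\rangle=1,\qquad \langle s^{-2}\rangle=\gamma,\qquad \langle s^2\vartheta\rangle=0,\qquad \langle s^2\vartheta^2\rangle=\gamma-1 .$$

*Part 1.* The contraction estimate in the proof of Lemma VII.6 also holds for $\Phi_u$. It gives $\Phi_u^K(u\mathbf 1)=u\mathbf 1+u^3(\varpi-\langle\varpi\rangle\mathbf 1)+O(1/d)$ in $\|\cdot\|_*$. By (5),
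$$R(u)=u^2\langle\varpi\rangle+u^4\Big(2\langle\varpi^2\rangle-2\langle\varpi\rangle^2-\frac1n\sum_{i,j}S_{ij}^2\Big)+O(q^{-3}).\tag{25}$$
Lemma VII.1(a) and Bernstein's inequality give $\frac dn\sum_{i,j}S_{ij}^2=\gamma^2+O(n^{-c})$.

To compute $\varpi$, use $(A-\hat P)\mathbf 1=0$ and the identity
$$nS_{ij}-1=(A_{ij}-\hat p_{ij})\big(\hat p_{ij}^{-1}-(1-\hat p_{ij})^{-1}\big).$$
With $\hat\vartheta_i=d/D_i-1=\vartheta_i-s_i^{-2}x_i+O(1/d)$, they yield
$$d\varpi=\frac{O_{11}}{nd}\,(\mathbf 1+\hat\vartheta)\big((A-\hat P)\hat\vartheta\big)-\rho\upsilon,\qquad \upsilon_i=\sum_j\frac{(A_{ij}-\hat p_{ij})\hat p_{ij}}{1-\hat p_{ij}} .$$
For bounded deterministic $f,f'$, Bernstein's inequality gives $f^T(A-\hat P)f'\prec q\sqrt n\le n$. Since $\|A-\hat P\|\prec q$, the bound $O(n)$ survives entrywise perturbations of $f,f'$ of size $O(q^{-1})$. Expanding in powers of $\hat p_{ij}$ therefore gives $\|\upsilon\|_*\prec\rho q$ and $\langle\upsilon\rangle\prec\rho$.

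Next, $\sum_iD_i\hat\vartheta_i=nd-O_{11}\prec q\sqrt n$, so $\|\hat P\hat\vartheta\|_*\prec\sqrt\rho$. Also $\langle s^2\hat\vartheta\rangle\prec1/d$, so $\|P\hat\vartheta\|_*\prec1$ and $\langle\hat\vartheta(P\hat\vartheta)\rangle\prec1/d$. Finally, $\langle\vartheta(\mathring A\vartheta)\rangle\prec\sqrt\rho$. It follows that
$$\|q\varpi-q^{-1}s^{-2}\mathring A\vartheta\|_*\prec n^{-c},\qquad d\langle\varpi\rangle=-\frac2d\big\langle s^{-4}(\mathring A\mathbf 1)(\mathring A\vartheta)\big\rangle+O(n^{-c}).$$
The mean in Lemma VII.1(c) is $\langle fs^2\rangle\langle s^2f'f''\rangle+O(\rho)$. Hence $d\langle\varpi^2\rangle=\gamma(\gamma-1)+O(n^{-c})$ and $d\langle\varpi\rangle\prec n^{-c}$. Now (25) gives $dR(u)=\gamma(\gamma-2)u^4+O(n^{-c})$. Minimizing over $u$ proves Part 1.

*Part 2.* At vectors entrywise within $O(q^{-1})$ of $u\mathbf 1$, the gradient of $\sum_iN(h)_i$ is $2\mathring Sh+O(1/d)$, whose entries are $O(q^{-1})$. The estimates in the proof of Lemma VII.1(d) therefore give
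$$R^+(u)-R(u)=\frac{u^2}n\sum_{l,l'}(S^+_{ll'}-S_{ll'})+O\Big(\frac1{ndq}\Big).$$
Each row of $S$ has mass $1+O(n^{-c})$ on edges and $O(\rho)$ on non-edges. Adding the effects of the new edge, the two changed degrees and the changed total degree, we find
$$\sum_{l,l'}(S^+_{ll'}-S_{ll'})=\frac2{np_{ij}}-\frac2{d_i}-\frac2{d_j}+\frac2d+O\Big(\frac{n^{-c}}d\Big)=\frac{2\vartheta_i\vartheta_j+O(n^{-c})}d .$$
The minimizers before and after the change are both $1+O(q^{-1})$. So $\hat L-(nd)^{-1}\vartheta^T\mathring A\vartheta$ changes by $O(n^{-c}/(nd))$ when an edge is added. Adding a loop changes it by $O(1/(nd))$, by the argument of Lemma VII.1(d). The Efron–Stein inequality bounds its variance by $o(1/(nd))$.

Finally, $(nd)^{-1/2}\vartheta^T\mathring A\vartheta$ is a sum of independent, centered, uniformly small terms. Its variance is $2\langle s^2\vartheta^2\rangle^2+o(1)=2(\gamma-1)^2+o(1)$. Lindeberg's theorem completes the proof. ∎
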